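# A penalty-robust multigrid algorithm for elliptic MPECs with a regular free boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal control of the obstacle problem for the Laplacian with bilateral control constraints is discretized by linear finite elements on nonobtuse meshes. A multigrid method of the second kind with amplified defects is shown to contract the error down to the level $O(h|\log h|+\delta^{1/2})$, where $\delta\ge0$ measures the penalization error. The contraction factor, the neighborhood of convergence and the admissible coarsest mesh are independent of $h$ and of the sufficiently small penalty and smoothing parameters. The unpenalized problem is included. The result holds near every stationary point with strict complementarity, an interior $C^{1,\gamma}$ free boundary and a nondegenerate linearization. In two dimensions, nested iteration reaches this accuracy at the cost of $16/3$ state and adjoint solves on the finest grid, plus solves on the coarsest grid. In a strictly convex example, the two-grid method without amplification and the semismooth Newton method are repelled from the solution.

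**Keywords** Elliptic MPEC · Obstacle problem · Penalty method · Nonlinear multigrid · Mesh independence · Free boundary

## 1 Introduction and problem formulation

We consider the fast solution of the problem $(\mathcal P)$:

$$
\begin{aligned}
\min\quad & J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\
\text{s.t.}\quad & y\in K_\psi,\quad (\nabla y,\nabla(v-y))\ge (f+u,v-y)\quad\forall v\in K_\psi,\\
& u\in U_{ad}=\{v\in L^2(\Omega):a\le v\le b\}.
\end{aligned}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded convex polytope, $K_\psi=\{v\in H_0^1(\Omega):v\ge\psi\}$, and $(\cdot,\cdot)$, $\|\cdot\|$ refer to $L^2(\Omega)$. We assume $\nu>0$, $y_d\in L^\infty(\Omega)$ and, for some $\gamma\in(0,\frac14]$,

$$f,a,b\in C^{0,\gamma}(\bar\Omega),\qquad a<b,\qquad \psi\in C^{2,\gamma}(\bar\Omega),\qquad \psi<0\ \text{on }\partial\Omega .$$

The pointwise projection onto $[a,b]$ is denoted by $P$, and the solution of the variational inequality by $S(u)$. We use the following standard facts [6, 13]. The map $S$ is Lipschitz continuous from $L^2(\Omega)$ to $L^\infty(\Omega)$. The state $S(u)\in H^2(\Omega)$ is the least supersolution above $\psi$. Its multiplier is

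$$\xi=-\Delta S(u)-f-u=-(f+u+\Delta\psi)\mathbf 1_{\{S(u)=\psi\}}\ge0 .$$

Hintermüller and Kopacka [10] introduced multigrid methods for this mathematical program with equilibrium constraints (MPEC). They replace the variational inequality by an equation with a penalty parameter $\alpha$ and a smoothing parameter $\varepsilon$. Their convergence result [10, Lemma 4.2] concerns Hackbusch's multigrid method of the second kind for fixed $(\alpha,\varepsilon)$. It requires a $C^2$ smoothing and a sign condition on the adjoint state, and it controls neither the coarsest mesh nor the neighborhood of convergence as $\alpha\to0$. However, $\alpha$ has to tend to zero with $h$ if $(\mathcal P)$ is to be solved. Thus it remained open whether the MPEC itself can be solved with multigrid efficiency.

Since then, convergence rates have been obtained for the regularization [21] and for the discretization, where the order is almost one [15]. Semismooth Newton methods converge locally for a fixed penalty parameter [14], and descent methods in function space are available [11]. Multigrid methods for variational inequalities [2, 8] address the lower-level problem. On the mesh dependence of active set strategies, see [17]. We know of no earlier result which bounds, uniformly in $h$ and $\alpha$, the number of fine grid solves needed to reach the order of the discretization error for $(\mathcal P)$.

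This paper proves such a bound (Theorem 4.2). It holds near the *regular* stationary points of Definition 3.3, which need not be minimizers and need not satisfy a sign condition. It covers all three smoothings of [10], the unpenalized discrete MPEC, and inexact solves. We do not treat limit problems with biactive sets or singular free boundaries, convergence below the discretization error, or the full approximation scheme of [10]. Nothing is assumed about the discrete active sets.

The difficulty is that the derivative of the continuous control-to-adjoint map contains a term caused by the motion of the free boundary. Without penalization the discrete map is piecewise affine and discontinuous. Its derivatives miss this term, which is carried by the jumps instead. The term can therefore be recovered only from increments that cross many jumps. We show that all discrete maps have the same first order expansion up to an error $\eta=h|\log h|+\delta^{1/2}$ (Theorem 3.4). Each defect is then scaled to the size $\eta^{1/2}$ of the coarser grid before it is passed to that grid.

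Scaling of the defect occurs in Hackbusch's nonlinear multigrid method [9, Chap. 9], where it keeps the coarse problem solvable. The use of increments above the noise level is familiar from implicit filtering [12]. Our passage from function values to adjoints adapts the relation between second order expansions of convex functions and first order expansions of their subgradients [16, 18]. For potentials as generalized derivatives of $S$, see [1]. Derivatives of regular free boundaries under smooth perturbations are studied in [19, 22], and curvature effects in $(\mathcal P)$ were pointed out in [6].

Section 2 isolates a property shared by the discrete and the penalized state equations. Section 3 derives the uniform expansion. Section 4 contains the algorithm and its convergence, and Section 5 the counterexample. The second order expansion of $S$ is proved in the Appendix.

## 2 Penalization and discretization of the variational inequality

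Let $V_h\subset H_0^1(\Omega)$ be the linear finite element spaces on a shape regular, quasi-uniform family of simplicial meshes, with $h$ sufficiently small. The nodes are $x_i$, the nodal basis functions are $\varphi_i$, and $m_i=\int_\Omega\varphi_i$. We write $v_i=v(x_i)$, and we denote nodal interpolation by $I_h$ and the $L^2$-projection onto $V_h$ by $\Pi_h$.

The meshes are assumed to be nonobtuse, so that $(\nabla\varphi_i,\nabla\varphi_j)\le0$ for $i\ne j$. The meshes which generate the five-point stencil are an example. Then the *discrete maximum principle* holds: a continuous piecewise linear function $r$ is nonnegative if $r\ge0$ on $\partial\Omega$ and if, at each interior node, either $r_i\ge0$ or $(\nabla r,\nabla\varphi_i)+c_ir_i\ge0$ for some $c_i\ge0$.

Constants $c,C>0$ never depend on the mesh size or on the penalization.

Let $S_h(u)\in V_h$ solve the discrete obstacle problem

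$$\xi_i:=(\nabla y,\nabla\varphi_i)-(f+u,\varphi_i)\ge0,\qquad y_i\ge\psi_i,\qquad \xi_i(y_i-\psi_i)=0$$

at the interior nodes. At a contact node, the signs of the off-diagonal entries give $(\nabla y,\nabla\varphi_i)\le(\nabla I_h\psi,\nabla\varphi_i)\le Cm_i$. Hence there is a constant $\bar\xi$ such that

$$0\le\xi_i\le\bar\xi\,m_i\qquad\text{for all }u\in U_{ad}.\tag{2.1}$$

The next estimate is obtained by a known comparison argument; see [5].

**Lemma 2.1** *For $u$ in a bounded subset of $L^\infty(\Omega)$ we have $\|S_h(u)-S(u)\|\le Ch^2|\log h|^2$.*

*Proof* Let $Z$ be the Ritz projection of $y=S(u)$. Then $\|Z-y\|\le Ch^2$ and $\|Z-y\|_{L^\infty}\le Ch^{1/2}$. The states are uniformly Hölder continuous and $\psi<0$ on $\partial\Omega$. Thus both $y$ and $Z$ exceed $\psi$ in a fixed boundary strip.

Since $\Delta y$ is bounded, $\nabla y$ is log-Lipschitz in the interior. For $\Omega_0\Subset\Omega_1\Subset\Omega$, the interior estimate of [20] yields

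$$\|Z-y\|_{L^\infty(\Omega_0)}\le C|\log h|\,\|y-I_hy\|_{L^\infty(\Omega_1)}+C\|Z-y\|\le Ch^2|\log h|^2 .$$

We have $(\nabla Z,\nabla\varphi_i)-(f+u,\varphi_i)=(\xi,\varphi_i)\ge0$. If this number is positive, then $x_i$ is within distance $h$ of a point where $y-\psi$ and its gradient vanish. In that case $0\le y_i-\psi_i\le Ch^2|\log h|$.

Put $\tilde\psi_i=Z_i$ at these nodes and $\tilde\psi_i=\min(\psi_i,Z_i)$ elsewhere. Then $Z$ solves the discrete problem with obstacle $\tilde\psi$, and $|\tilde\psi_i-\psi_i|\le Ch^2|\log h|^2$. The discrete maximum principle gives the same bound for $\|Z-S_h(u)\|_{L^\infty}$. $\square$

For a nodal potential $\omega=(\omega_i)$ with $\omega_i\in[0,\infty]$, let $z=G_\omega w\in V_h$ solve

$$(\nabla z,\nabla\varphi_i)+m_i\omega_iz_i=(w,\varphi_i).$$

If $\omega_i=\infty$, the $i$-th equation means $z_i=0$. The operators $G_\omega$ are self-adjoint and uniformly bounded on $L^2(\Omega)$. Moreover $0\le G_\omega g\le G_01\le C$ for $0\le g\le1$.

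**Definition 2.2** Let $\delta\ge0$ and $u\in U_{ad}$. A pair $(y,\omega)$ with $y\in V_h$ is *$\delta$-admissible at $u$* if $\|y-S_h(u)\|_{L^\infty}\le\delta$ and

$$S_h(u+w)\ge S_h(u)+G_\omega w-2\delta\qquad\forall w\in L^2(\Omega).\tag{2.2}$$

**Lemma 2.3** *The pair $(y,\omega)$ is $\delta$-admissible at $u$ in each of the following cases.*

(i) *The function $\beta$ is convex and nondecreasing, $\beta=0$ on $(-\infty,-\delta]$, $\beta(\delta)\ge\bar\xi$, and*

$$(\nabla y,\nabla\varphi_i)-m_i\beta(\psi_i-y_i)=(f+u,\varphi_i),\qquad \omega_i\in\partial\beta(\psi_i-y_i).$$

(ii) *We have $\delta=0$ and $y=S_h(u)$, with $\omega_i=0$ where $y_i>\psi_i$ and $\omega_i=\infty$ where $\xi_i>0$.*

(iii) *We have $\|y-S_h(u)\|_{L^\infty}\le\delta$, with $\omega_i=\infty$ where $y_i-\psi_i\le\delta$ and $\omega_i=0$ elsewhere.*

*Proof* (i) By (2.1), $S_h(u)-\delta$ is a subsolution of the penalized equation, and $S_h(u)+\delta$ is a supersolution. Thus $|y-S_h(u)|\le\delta$. Set $r=S_h(u+w)-y-G_\omega w+\delta$ and $t_i=\psi_i-y_i$. Convexity gives

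$$(\nabla r,\nabla\varphi_i)+m_i\omega_ir_i\ge m_i\big(-\beta(t_i)+\omega_i(t_i+\delta)\big)\ge-m_i\beta(-\delta)=0 .$$

Hence $r\ge0$, and (2.2) follows.

(ii), (iii) Set $r=S_h(u+w)-S_h(u)-G_\omega w+2\delta$. Where $\omega_i>0$ we have $S_h(u)_i\le\psi_i+2\delta$. Where $\omega_i<\infty$ the multiplier of $S_h(u)$ vanishes. Therefore $r_i\ge0$ if $\omega_i=\infty$, and $(\nabla r,\nabla\varphi_i)+m_i\omega_ir_i\ge0$ otherwise. Again $r\ge0$. $\square$

The penalties of [10, (2.4), (2.5)] have the form $\beta=\alpha^{-1}\max_\varepsilon(0,\cdot)$. They satisfy (i) with the following values of $\delta$.

| Smoothing | $\max_\varepsilon^l$ | $\max_\varepsilon^g$ | $\max_\varepsilon^G$ |
|---|---|---|---|
| $\delta$ | $C(\alpha+\varepsilon)$ | $C(\alpha+\alpha^{1/2}\varepsilon^{1/2})$ | $C(\alpha+\alpha^{1/3}\varepsilon^{2/3})$ |

Case (ii) is the unpenalized problem, with $\omega_i$ arbitrary at biactive nodes. Case (iii) permits any sufficiently accurate solver for the obstacle problem.

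## 3 The optimal control problem

We take the scaled adjoint state $q=p/\nu$ as the unknown, so that $u=Pq$. Let

$$\eta=h|\log h|+\delta^{1/2}\le1 .$$

By $F_h(q)$ we denote *any* element of $V_h$ such that

$$\|F_h(q)-\nu^{-1}G_\omega(y_d-y)\|\le\eta\quad\text{for some pair $(y,\omega)$ that is $\delta$-admissible at }Pq.\tag{3.1}$$

The choice may change from one evaluation to the next. An evaluation costs one state solve and one linear adjoint solve.

With exact solves and Lemma 2.3(i), the equation $q=F_h(q)$ is the finite element version of the optimality system [10, (3.6)]. With Lemma 2.3(ii) it describes the C-stationary points of the discrete MPEC.

We now specify the solutions to be computed. For $u^*\in U_{ad}$ put $y^*=S(u^*)$, $\Lambda=\{y^*=\psi\}$ and $D=\Omega\setminus\Lambda$. Let $Gv\in H_0^1(D)$ solve $-\Delta Gv=v$ in $D$, and extend it by zero.

**Assumption 3.1**

(i) The set $\Lambda$ is the closure of an open set with $C^{1,\gamma}$ boundary $\Gamma$.

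(ii) We have $u^*=Pq^*$, where $q^*=p^*/\nu$ and $p^*=G(y_d-y^*)$.

(iii) The function $\kappa=-(f+u^*+\Delta\psi)$ is positive on $\Lambda$.

Condition (i) says that the free boundary is regular [3]. By (i) and (ii), $p^*$ is Lipschitz and $\kappa$ is Hölder continuous near $\Lambda$. Condition (iii) is strict complementarity, and (ii) is then the first order optimality condition.

Let $\mathbf n$ be the unit normal on $\Gamma$ that points into $D$. Define

$$Mv=\partial_{\mathbf n}Gv|_\Gamma,\qquad R(v)=S(u^*+v)-y^*-Gv .$$

**Theorem 3.2** *Let Assumption 3.1 hold. Then $M:L^2(\Omega)\to L^2(\Gamma)$ is compact. For $g\in L^\infty(\Omega)$, the formula*

$$(B_gv,w)=\int_\Gamma\kappa^{-1}\,Mg\,Mv\,Mw$$

*defines a compact operator $B_g$ on $L^2(\Omega)$ which is also bounded on $L^\infty(\Omega)$. Furthermore $R\ge0$, and*

$$(g,R(v))=\tfrac12(B_gv,v)+o(\|v\|^2)\qquad\text{as }\|v\|\to0.\tag{3.2}$$

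The proof is given in the Appendix. With $\mathcal I=\{x\in D:a<q^*<b\}$ we set

$$K'=\nu^{-1}(B_{y_d-y^*}-G^2),\qquad T=K'\mathbf 1_{\mathcal I}.$$

Both operators are compact on $L^2(\Omega)$.

**Definition 3.3** The control $u^*$ is a *regular stationary point* if Assumption 3.1 holds, the set $\{x\in D:q^*(x)\in\{a(x),b(x)\}\}$ has measure zero, and $I-T$ is injective. We then write $E=(I-T)^{-1}$, which is bounded by the Fredholm alternative.

The second condition corresponds to [10, (4.13)], but it is needed only in $D$. The third holds whenever

$$\nu\|v\|^2+\|Gv\|^2-\int_\Gamma\kappa^{-1}\partial_{\mathbf n}p^*\,(Mv)^2>0$$

for all $v\ne0$ vanishing outside $\mathcal I$. To see this, test $q=Tq$ with $v=\mathbf 1_{\mathcal I}q$. In particular it holds if $\partial_{\mathbf n}p^*\le0$ on $\Gamma$.

The following theorem is the basis of the algorithm.

**Theorem 3.4** *Let $u^*$ be a regular stationary point. There is a bounded nondecreasing function $\mu$ with $\mu(0+)=0$ such that every evaluation (3.1) satisfies*

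$$\|F_h(q)-q^*-T(q-q^*)\|\le\mu(\|q-q^*\|)\,\|q-q^*\|+C\eta\qquad\forall q\in L^2(\Omega).\tag{3.3}$$

*Neither $\mu$ nor $C$ depends on $h$, $\delta$ or the choices made in (3.1).*

*Proof* Let $v=Pq-u^*$. These functions are uniformly bounded, and $\|v\|\le\|q-q^*\|$. Let $(y,\omega)$ be $\delta$-admissible at $Pq$. By (3.2) and the Lipschitz continuity of $S$,

$$\|R(w)\|_{L^1}\le C\|w\|^2,\qquad\|R(w)\|_{L^\infty}\le C\|w\|\qquad\forall w\in L^2(\Omega).\tag{3.4}$$

(i) *Approximate subgradients.* Let $0\le g\le1$ and $m(w)=(g,R(w))$. Multiply (2.2) by $g$ and integrate. Lemma 2.1 and the symmetry of $G$ and $G_\omega$ give

$$((G_\omega-G)g,w)\le m(v+w)-m(v)+C\eta^2\qquad\text{for }\|w\|_{L^\infty}\le1.\tag{3.5}$$

By (3.4), the right-hand side is at most $C(\|v\|^2+\|w\|^2+\eta^2)$. The function $(G_\omega-G)g$ is uniformly bounded. We may therefore take $w=c(G_\omega-G)g$ with a small fixed $c$ and absorb the term $C\|w\|^2$. Splitting a general $g$ into its positive and negative parts, we obtain

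$$\|(G_\omega-G)g\|\le C\|g\|_{L^\infty}(\|v\|+\eta)\qquad\forall g\in L^\infty(\Omega).\tag{3.6}$$

(ii) *The free boundary term.* Again let $0\le g\le1$, and put

$$\mu_g(t)=\sup_{0<\|w\|\le t}\|w\|^{-2}\,\big|m(w)-\tfrac12(B_gw,w)\big| .$$

This function is bounded, and $\mu_g(0+)=0$. Distinguishing the cases $\|w\|\le\|v\|$ and $\|w\|>\|v\|$, we find

$$m(v+w)-m(v)\le(B_gv,w)+C\|w\|^2+5\mu_g(2\|v\|)\|v\|^2 .$$

The function $z=(G_\omega-G)g-B_gv$ is uniformly bounded. Taking $w=cz$ in (3.5) gives

$$\|(G_\omega-G)g-B_gv\|\le C\mu_g(2\|v\|)^{1/2}\|v\|+C\eta .$$

Apply this to multiples of the positive and negative parts of $y_d-y^*$. It follows that

$$G_\omega(y_d-y^*)=p^*+B_{y_d-y^*}v+o(\|v\|)+O(\eta).\tag{3.7}$$

Here and below, the remainders are measured in $L^2(\Omega)$ and are uniform in $h$, $\delta$ and $(y,\omega)$.

(iii) *The tracking term.* Lemma 2.1 gives $y-y^*=Gv+R(v)+O(\eta^2)$, and (3.4) gives $\|R(v)\|\le C\|v\|^{3/2}$. Use (3.6) with $g=Gv$, noting that $\|Gv\|_{L^\infty}\le C\|v\|$. This yields

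$$G_\omega(y-y^*)=G^2v+o(\|v\|)+O(\eta).$$

Together with (3.7) we obtain $F_h(q)=q^*+K'v+o(\|v\|)+O(\eta)$.

(iv) *The projection.* Put $e=q-q^*$. In $D$, the function $v-\mathbf 1_{\mathcal I}e$ is bounded by $|e|$. It vanishes where $|e|<\min(|q^*-a|,|q^*-b|)$. By Definition 3.3, the measure of the remaining part of $D$ tends to zero with $\|e\|$. Hence $\mathbf 1_D(v-\mathbf 1_{\mathcal I}e)/\|e\|$ tends to zero weakly in $L^2(\Omega)$. Since $K'=K'\mathbf 1_D$ is compact, $K'v=Te+o(\|e\|)$.

All terms written as $o(\|e\|)$ are also bounded by $C\|e\|$ for every $e$. This proves (3.3). $\square$

Let $\tau(h)$ be the supremum of $\|(I-\Pi_{h'})T\|$ over all meshes of the family with $h'\le h$. Compactness of $T$ gives $\tau(h)\to0$ as $h\to0$. Also $\|(I-\Pi_h)q^*\|\le Ch$.

**Corollary 3.5** *Let $u^*$ be regular. There is $r_0>0$ such that*

$$\|q-q^*\|\le C(\|q-F_h(q)\|+\eta)\qquad\text{whenever }\|q-q^*\|\le r_0 .$$

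*If $F_h$ is a continuous map and $\eta$ is sufficiently small, then $F_h$ has a fixed point within distance $C\eta$ of $q^*$.*

*Proof* The estimate follows from (3.3) if $\|E\|\mu(r_0)\le\frac12$. For small $h$, the operators $E_h=(I-\Pi_hT)^{-1}$ on $V_h$ are uniformly bounded. By (3.3), the map $q\mapsto q-E_h(q-F_h(q))$ sends a ball in $V_h$ with center $\Pi_hq^*$ and radius $C\eta$ into itself. Brouwer's theorem applies. $\square$

Continuity holds for exact solves with each of the smoothings of [10].

## 4 The algorithm

### 4.1 Multigrid method with amplified defects

Let $V_0\subset V_1\subset\dots\subset V_L$ be spaces of the family with mesh sizes $h_\ell=2^{-\ell}h_0$. Let $0\le\delta_\ell\le\delta_{\ell-1}\le4\delta_\ell$. This includes the same penalty on all levels, the choice $\delta_\ell=Ch_\ell^2$, and no penalty at all. We write $F_\ell,\Pi_\ell,\eta_\ell$ for the objects on level $\ell$. Then $\eta_\ell\le\eta_{\ell-1}\le2\eta_\ell$. Set

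$$s_\ell=\eta_\ell^{1/2}.$$

Algorithm 1 is one cycle for the equation $q=F_\ell(q)+d$. It uses approximations $\tilde q_0,\dots,\tilde q_{\ell-1}$ of $q^*$, which are supplied by Algorithm 2.

---

**Algorithm 1** ($\mathrm{Cycle}(\ell,q,d)$ for $\ell\ge1$)

**Data:** $q,d\in V_\ell$.

1. Set $q':=F_\ell(q)+d$.
2. Set $r:=\Pi_{\ell-1}(q'-F_\ell(q')-d)$. If $r=0$, return $q^+:=q'$.
3. Set $\sigma:=s_{\ell-1}/\|r\|$ (amplification).
4. Compute $w:=\mathrm{Solve}(\ell-1,\sigma r)$.
5. Return $q^+:=q'-\sigma^{-1}(w-\tilde q_{\ell-1})$.

---

For $\ell\ge1$, $\mathrm{Solve}(\ell,d)$ is the result of two cycles with perturbation $d$, started at $\tilde q_\ell$. On the coarsest level, given a relative tolerance $\vartheta>0$, $\mathrm{Solve}(0,d)$ is any $w\in V_0$ with

$$\|w-\tilde q_0\|\le s_0^{1/2},\qquad\|w-F_0(w)-d\|\le\vartheta s_0.\tag{4.1}$$

---

**Algorithm 2** (Nested iteration)

**Data:** $\tilde q_0\in V_0$.

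1. For $\ell=1,\dots,L$, set $\tilde q_\ell:=\mathrm{Cycle}(\ell,\tilde q_{\ell-1},0)$.
2. Return $u_L:=P\tilde q_L$ and $p_L:=\nu\tilde q_L$.

---

With $\sigma=1$ and exact coarse solutions, Algorithm 1 is Algorithm 3 of [10], written for the variable $q$.

### 4.2 Convergence

For a regular stationary point, the quality of the solves on level $\ell$ is measured by

$$\theta_\ell=\sup\ s_\ell^{-1}\|\mathrm{Solve}(\ell,d)-\tilde q_\ell-Ed\| .$$

The supremum is taken over $d\in V_\ell$ with $\|d\|=s_\ell$, and over all choices in (3.1) and (4.1).

**Lemma 4.1** *There is $C_1\ge1$ with the following property. Let $\theta_{\ell-1}\le1$, and put $e=q-q^*-Ed$, $e^+=q^+-q^*-Ed$ and $t=\|e\|+\|d\|$. Then*

$$\|e^+\|\le C_1\Big[(\tau(h_{\ell-1})+\theta_{\ell-1})\|e\|+\mu\big(C_1(t+\eta_\ell)\big)\,t+\eta_\ell\Big].\tag{4.2}$$

*No bound on $h_{\ell-1}/h_\ell$ is needed for this estimate.*

*Proof* Let $\zeta$ and $\zeta'$ be the remainders in (3.3) for the evaluations at $q$ and $q'$. We have $\|q-q^*\|\le Ct$ and $\|q'-q^*\|\le C(t+\eta_\ell)$. Since $\mu$ is bounded,

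$$\|\zeta\|+\|\zeta'\|\le C\mu(C(t+\eta_\ell))\,t+C\eta_\ell.\tag{4.3}$$

Put $e'=q'-q^*-Ed$ and $\hat r=q'-F_\ell(q')-d$. From $(I-T)Ed=d$ we get

$$e'=Te+\zeta,\qquad \hat r=(I-T)e'-\zeta'=T(I-T)e+(I-T)\zeta-\zeta'.\tag{4.4}$$

Thus $e'=E(\hat r+\zeta')$, and

$$e^+=E(I-\Pi_{\ell-1})\hat r+E\zeta'-\sigma^{-1}\big(w-\tilde q_{\ell-1}-E(\sigma r)\big).$$

The last term is absent if $r=0$. Otherwise $\|\sigma r\|=s_{\ell-1}$, so its norm is at most $\theta_{\ell-1}\|r\|\le\theta_{\ell-1}\|\hat r\|$. Inserting (4.3) and (4.4) proves (4.2). $\square$

The discretization error of the coarse level enters (4.2) only through the relative error $\theta_{\ell-1}$. This is the effect of the amplification, and it leads to our main result.

**Theorem 4.2** *Let $u^*$ be a regular stationary point, and let $\rho\in(0,\frac14]$ and $C_0>0$. There are $\bar r,\bar\vartheta,C>0$, and for every $\vartheta\in(0,\bar\vartheta]$ there is $\bar\eta>0$, with the following property. Suppose that*

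$$\eta_0\le\bar\eta,\qquad\|\tilde q_0-q^*\|\le C_0\eta_0 .$$

*Then (4.1) can always be satisfied, and the following assertions hold for every $L\ge1$.*

(i) *For $1\le\ell\le L$ and $q\in V_\ell$ with $\|q-q^*\|\le\bar r$,*

$$\|\mathrm{Cycle}(\ell,q,0)-q^*\|\le\rho\|q-q^*\|+C\eta_\ell .$$

(ii) *The output of Algorithm 2 satisfies*

$$\|u_L-u^*\|+\|p_L-p^*\|+\|S(u_L)-y^*\|_{L^\infty}\le C\big(h_L|\log h_L|+\delta_L^{1/2}\big).$$

*The constants do not depend on $L$, on the $\delta_\ell$, on the penalty functions, or on the choices in (3.1) and (4.1).*

By Corollary 3.5, every stationary point of the coarsest problem within distance $r_0$ of $q^*$ is a permissible $\tilde q_0$, with a fixed $C_0$.

*Proof* Put $C_2=\max(C_0,2C_1)$ and $C_3=\|E\|+1$. Choose $\theta\in(0,1]$ and $\bar r>0$ such that

$$8C_1^2C_3\theta\le1,\qquad C_1\big(2\theta+\mu(2C_1\bar r)\big)\le\rho,$$

and let $\bar\vartheta=\theta/(2C_3)$. We require $\bar\eta$ to be so small that $\tau(h_0)\le\theta$, $C_2\eta_0\le\bar r$ and $C_2s_0\le1$. Below, $o(1)$ denotes quantities which tend to zero with $\eta_0$, uniformly in $\ell$. We prove by induction that

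$$\|\tilde q_\ell-q^*\|\le C_2\eta_\ell,\qquad\theta_\ell\le\theta.\tag{4.5}$$

(a) *The coarsest level.* Let $d\in V_0$ with $\|d\|=s_0$. If $\zeta$ is the remainder in (3.3) at $w$, then

$$w-F_0(w)-d=(I-T)(w-q^*-Ed)-\zeta.\tag{4.6}$$

Since $Ed=d+TEd$, we have

$$\|(I-\Pi_0)(q^*+Ed)\|\le Ch_0+C\tau(h_0)s_0=o(1)s_0 .$$

Hence, for small $\eta_0$, every $w\in V_0$ within distance $\eta_0$ of $\Pi_0(q^*+Ed)$ satisfies (4.1), whichever evaluation of $F_0$ is used.

Conversely, let $w$ satisfy (4.1). Then $\|w-q^*\|=o(1)$, so $\|\zeta\|\le o(1)\|w-q^*\|+C\eta_0$. Now (4.6) first gives $\|w-q^*\|\le Cs_0$, and then

$$\|w-q^*-Ed\|\le(\|E\|\vartheta+o(1))s_0 .$$

Since $\|\tilde q_0-q^*\|\le C_0s_0^2$, we obtain $\theta_0\le\theta/2+o(1)\le\theta$.

(b) *Contraction.* Suppose that (4.5) holds on level $\ell-1$. For $d=0$ and $\|e\|\le\bar r$, Lemma 4.1 gives

$$\|e^+\|\le\rho\|e\|+C_1\eta_\ell .$$

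This is assertion (i). Applied to $\tilde q_{\ell-1}$, it yields

$$\|\tilde q_\ell-q^*\|\le\tfrac14\cdot2C_2\eta_\ell+C_1\eta_\ell\le C_2\eta_\ell .$$

(c) *The recursive solves.* Let $\|d\|=s_\ell$. The initial error $e_0=\tilde q_\ell-q^*-Ed$ satisfies $\|e_0\|\le C_3s_\ell$. For every $e$ with this bound, Lemma 4.1 and $\eta_\ell=s_\ell^2$ give

$$\|e^+\|\le2C_1\theta\|e\|+o(1)s_\ell .$$

As $2C_1\theta\le\frac14$, the bound $\|e\|\le C_3s_\ell$ is preserved. After two cycles the error is at most $(4C_1^2C_3\theta^2+o(1))s_\ell$. Consequently

$$\theta_\ell\le4C_1^2C_3\theta^2+o(1)+C_2s_\ell\le\theta/2+o(1)\le\theta ,$$

provided that $\bar\eta$ is below a threshold independent of $\ell$.

This proves (4.5). Assertion (ii) follows from the Lipschitz continuity of $P$ and $S$. $\square$

### 4.3 Computational cost

A cycle on level $\ell$ causes $2^{\ell-k}$ cycles on level $k$, for $1\le k\le\ell$, and each of them uses two evaluations. Algorithm 2 therefore uses at most $2^{j+2}-2$ evaluations on level $L-j\ge1$. In particular, it solves the state and the adjoint equation only *twice* on the finest grid.

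**Corollary 4.3** *Let $n\in\{2,3\}$, and suppose that the cost of an evaluation grows by a factor of at least $2^n$ from one level to the next. Then all evaluations of Algorithm 2 on the levels $1,\dots,L$ cost no more than*

$$\sum_{j\ge0}(2^{j+2}-2)2^{-nj}=\begin{cases}16/3,&n=2,\\ 64/21,&n=3,\end{cases}$$

*evaluations on level $L$. In addition there is one $L^2$-projection per cycle, and there are fewer than $2^L=h_0/h_L$ calls of $\mathrm{Solve}(0,\cdot)$.*

The number of evaluations of $F_0$ needed in such a call is bounded independently of $L$. Indeed, by part (a) of the proof, even a search through a fixed finite net succeeds.

Lemma 2.3(iii) and (3.1) show that the subproblems need only be solved to an accuracy which is a fixed power of $h_\ell$. Any fast solver may be used for them, for instance the nearly linear time randomized algorithms for obstacle problems [4] and for linear systems [23] with graph Laplacians.

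## 5 An example

We show that the factor $\sigma$ cannot be dropped from the two-grid cycle, even for a strictly convex problem. Let

$$\Omega=(-2,2),\qquad\psi=-1,\qquad a=-7,\qquad b=1,\qquad\nu\ge1 .$$

With $t=(|x|-1)_+$ define

$$y^*=t^2-1,\qquad u^*=q^*=-24\,t(1-t),\qquad f=-2-u^*,\qquad y_d=y^*-48\nu .$$

Then $\Lambda=[-1,1]$, $\kappa=2$, $p^*=\nu q^*$ and $\partial_{\mathbf n}p^*=-24\nu$.

Let $w_\pm$ be the restrictions of $2-|x|$ to the two components of $D$, and let $Q$ be the orthogonal projection onto their span. We have $Mv(\pm1)=(w_\pm,v)$ and $\|w_\pm\|^2=\frac13$. Hence

$$T=-4Q-\nu^{-1}G^2 ,$$

and $u^*$ is a regular stationary point. Since $S$ is pointwise convex and $y_d\le\psi$, the reduced objective is strictly convex, and $u^*$ is the unique solution of $(\mathcal P)$.

We use uniform dyadic meshes of sizes $h<H$ and exact evaluations as in Lemma 2.3(ii), or as in Lemma 2.3(i) with a smoothing from [10]. The quantity $\eta$ refers to the fine mesh. Two iterations are considered.

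(A) The two-grid cycle on $V_H\subset V_h$ with $d=0$ and $\sigma=1$. Here $\tilde q_H$ and $w$ are exact solutions of the coarse equations within distance $H/4$ of $q^*$.

(B) For $\delta=0$, the semismooth Newton step obtained by freezing the active sets,

$$q^+=q-\big(I+\nu^{-1}G_\omega^2\mathbf 1_{\{a<q<b\}}\big)^{-1}(q-F_h(q)).$$

**Proposition 5.1** *For every sufficiently large $\nu$ there are $c,C>0$ with the following property. Let $H\le c$, and let $\delta\ge0$ be sufficiently small, depending on $h$ and $H$. Suppose that $e=q-q^*$ satisfies $\|e\|\le cH$ and*

$$\|e\|\le2\|Qe\|,\qquad\|Qe\|\ge C\eta.\tag{5.1}$$

*Then, for both (A) and (B), the error $e^+=q^+-q^*$ again satisfies (5.1), and $\|Qe^+\|\ge2\|Qe\|$.*

*Proof* We first identify the coarse map. Let $\delta=0$ and $\|v\|\le H/4$, and consider $y=I_H(y^*+Gv)$. At the nodes in $D$ we have

$$y-\psi\ge t^2-t\|v\|\ge\tfrac34H^2 .$$

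In one dimension $I_H$ is the Ritz projection. Hence the discrete multiplier of $y$ vanishes at these nodes. At the nodes in $\Lambda$ it is

$$\int_\Lambda(2-v)\varphi_i-\mathbf 1_\Gamma(x_i)Mv(x_i)\ge H-2\|v\|\ge H/2 .$$

Thus $y=S_H(u^*+v)$, and the coarse active set does not depend on $v$. On the ball $\|q-q^*\|\le H/4$ we obtain

$$F_H(q)=\nu^{-1}I_HG\big(y_d-I_H(y^*+G(Pq-u^*))\big).$$

This map has Lipschitz constant at most $1/\nu$, and $F_H(q^*)=q^*+O(H^2)$.

As $\delta\to0$, the penalized maps converge to it uniformly on the ball. Indeed, $\omega_i=0$ at the nodes in $D$ for small $\delta$. At the nodes in $\Lambda$, the values $\beta(\psi_i-y_i)$ stay away from zero, so $\omega_i\ge\beta(\psi_i-y_i)/(2\delta)\to\infty$.

In (A) we have $\|r\|\le C(\|e\|+\eta)\le H/16$ if $c$ is small. The coarse solutions therefore exist by Brouwer's theorem. For small $\delta$, all of them satisfy

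$$\|w-\tilde q_H-r\|\le2\nu^{-1}\|r\|+\eta .$$

With the notation of (4.4),

$$e^+=T^2e+T\zeta+\zeta'+(I-\Pi_H)\hat r-(w-\tilde q_H-r).$$

Choose first $\nu$ large and then $c$ small. By (4.3) and (4.4),

$$\|e^+-\lambda Qe\|\le\tfrac12\|e\|+C'\eta\tag{5.2}$$

with $\lambda=16$. In (B) the inverse operator is $I+O(1/\nu)$, so (3.3) gives (5.2) with $\lambda=-4$.

Take $C\ge C'$ in (5.1). Then the right-hand side of (5.2) is at most $2\|Qe\|$. Hence

$$\|Qe^+\|\ge2\|Qe\|\ge\|(I-Q)e^+\|,$$

which proves both assertions. $\square$

Starting values of the form $q=\Pi_h(q^*+C''\eta\,w_+)$ satisfy (5.1) for large $C''$ and small $h$. Thus both iterations turn an error of the order of the fine grid accuracy into one that exceeds $cH$, however small $h$ is. By Lemma 4.1 and part (a) of the proof of Theorem 4.2, the amplified cycle on the same two grids contracts the error down to $C\eta$, once $H$ is below a fixed threshold.

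## Appendix

We prove Theorem 3.2. Let $\varrho$ be the signed distance to $\Gamma$, taken positive in $D$.

We use boundary regularity in $C^{1,\gamma}$ domains [7, Sect. 8.11]. A weak solution of $-\Delta z=v+\operatorname{div}\Phi$ in $D$ which vanishes on $\Gamma$ is $C^{1,\gamma}$ up to $\Gamma$ if $v\in L^4$ and $\Phi\in C^{0,\gamma}$, with the corresponding estimate. In particular,

$$|Gv|\le C\|v\|_{L^4}\,\varrho\ \text{ in }D,\qquad\|Mv\|_{C^{0,\gamma}(\Gamma)}\le C\|v\|_{L^4}.\tag{A.1}$$

The derivatives of $y^*-\psi$ vanish on $\Gamma$, and $\Delta(y^*-\psi)=\kappa$ in $D$. Applying the same result to these derivatives shows that $y^*-\psi$ is $C^{2,\gamma}$ up to $\Gamma$, with Hessian $\kappa\,\mathbf n\otimes\mathbf n$ there. Therefore

$$y^*-\psi=\tfrac12\kappa\varrho_+^2+o(\varrho^2)\ \text{ near }\Gamma,\qquad y^*-\psi\ge c\varrho^2\ \text{ in }D.\tag{A.2}$$

Let $G_v$ be the Dirichlet solution operator on $D_v=\{S(u^*+v)>\psi\}$. Then

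$$S(u^*+v+w)\ge S(u^*+v)+G_vw\qquad\forall v,w\in L^2(\Omega),\tag{A.3}$$

because the difference of the two sides is superharmonic in $D_v$ and nonnegative outside $D_v$. Taking $v=0$ gives $R\ge0$.

**Lemma A.1** *There are $c_0,t_0>0$ such that $\|v\|_{L^\infty}\le c_0$ and $\|v\|_{L^4}\le t\le t_0$ imply*

$$R(v)\le Ct^2,\qquad\{\varrho>Ct\}\subset D_v\subset\{\varrho>-Ct\}.$$

*Proof* Let $c_0=\frac12\min_\Lambda\kappa$. Let $z$ solve $-\Delta z=1$ in the interior of $\Lambda$ with $z=0$ on $\Gamma$, and extend it by zero. By boundary regularity and the Hopf lemma for $C^{1,\gamma}$ domains, $z$ is comparable to $|\varrho|$ in $\Lambda$. Its gradient is bounded, and the inner trace of $|\nabla z|$ on $\Gamma$ is bounded away from zero.

Consider

$$\bar y=y^*+Gv+c_1(kt-z)_+^2 ,$$

where $c_1>0$ satisfies $2c_1(\|\nabla z\|_{L^\infty}^2+1)\le c_0$, $k$ is large, and $t_0\le1/k$.

By (A.1) and (A.2), $\bar y\ge\psi$ if $k$ is large. Also $\bar y\ge0$ on $\partial\Omega$. In $D$ we have $-\Delta\bar y=f+u^*+v$. In the interior of $\Lambda$,

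$$-\Delta\bar y-(f+u^*+v)\ge\kappa-v-2c_1(|\nabla z|^2+kt)\ge0 .$$

On $\Gamma$, the measure $-\Delta\bar y$ has surface density $2c_1kt|\nabla z|-Mv$, which is nonnegative for large $k$.

Thus $\bar y$ is a supersolution, and

$$y^*+Gv\le S(u^*+v)\le\bar y .$$

Together with (A.1) and (A.2), these inequalities give all the assertions. $\square$

**Lemma A.2** *Let $0\le g\le1$. If $\|v\|$ is sufficiently small, then*

$$\|(G_v-G)g\|_{L^\infty}\le C\|v\|^{1/2}.$$

*If in addition $\|v\|_{L^\infty}\le c_0/2$, then $\|(G_v-G)g\|_{L^\infty}\le C\|v\|_{L^4}$.*

*Proof* By (A.3) and $R\ge0$,

$$\pm t(G_v-G)g\le R(v\pm tg)\qquad\text{for }t>0 .$$

Lipschitz continuity and Lemma A.1 give $R(v\pm tg)\le Ct^2+C\|v\|$ for small $t$. The choice $t=\|v\|^{1/2}$ proves the first estimate. For the second, take $t=\|v\|_{L^4}$ and apply Lemma A.1 directly to $v\pm tg$. $\square$

*Proof of Theorem 3.2*

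(i) *The operators $M$ and $B_g$.* For $\phi\in C(\Gamma)$, let $\mathcal H\phi$ be harmonic in $D$, with boundary values $\phi$ on $\Gamma$ and $0$ on $\partial\Omega$. Extend it by zero. Green's formula gives

$$(v,\mathcal H\phi)=\int_\Gamma\phi\,Mv.\tag{A.4}$$

The operator $M$ preserves positivity, and $0\le\mathcal H1\le1$. Hence $M$ is bounded from $L^1(\Omega)$ to $L^1(\Gamma)$. By (A.1) it is compact from $L^4(\Omega)$ to $L^\infty(\Gamma)$. Interpolation shows that it is bounded from $L^{8/5}(\Omega)$ to $L^2(\Gamma)$. Consequently

$$\big\|M\big(v\mathbf 1_{\{|v|>k\|v\|\}}\big)\big\|_{L^2(\Gamma)}\le Ck^{-1/4}\|v\|\qquad\text{for }k\ge1.\tag{A.5}$$

For $\|v\|\le1$, the images of the remaining parts $v\mathbf 1_{\{|v|\le k\|v\|\}}$ form a precompact set. Thus $M$ is compact on $L^2(\Omega)$, and so is $B_g$. For bounded $v$ we have $B_gv=\mathcal H(\kappa^{-1}Mg\,Mv)$, which gives the bound on $L^\infty(\Omega)$.

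(ii) *Uniformly small perturbations.* We show that

$$(g,R(v))-\tfrac12(B_gv,v)=o(t^2)\qquad\text{uniformly for }\|v\|_{L^\infty}\le t\to0.\tag{A.6}$$

Let $\|v_j\|_{L^\infty}\le t_j\to0$. It suffices to prove (A.6) along a subsequence. By (A.1) we may assume that $Mv_j/t_j\to\phi$ uniformly on $\Gamma$. Fix $k$ so large that $k\kappa>|\phi|$ on $\Gamma$ and that $R(v_j)$ is harmonic in $\{\varrho>kt_j\}$. The latter is possible by Lemma A.1.

Let $\varrho(x_j)=kt_j$, and let $\bar x_j\in\Gamma$ be a nearest point. Passing to a subsequence, assume $\bar x_j\to\bar x$. Write $\bar\kappa=\kappa(\bar x)$, $\bar\phi=\phi(\bar x)$ and $X_{\mathbf n}=X\cdot\mathbf n(\bar x)$. Consider

$$W_j(X)=t_j^{-2}\,(S(u^*+v_j)-\psi)(\bar x_j+t_jX).$$

Decompose $S(u^*+v_j)-\psi=(y^*-\psi)+Gv_j+R(v_j)$. After rescaling, the first two terms converge locally uniformly to

$$\tfrac12\bar\kappa(X_{\mathbf n})_+^2+\bar\phi\,(X_{\mathbf n})_+ .$$

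The third is uniformly bounded by Lemma A.1.

The Laplacians of $W_j$ are bounded, so a subsequence converges locally in $C^1$ to some $W\ge0$. This limit satisfies $\Delta W\le\bar\kappa$, with equality in $\{W>0\}$, and it vanishes for $X_{\mathbf n}\le-C$. The function

$$W_0=\tfrac12\bar\kappa\,(X_{\mathbf n}+\bar\phi/\bar\kappa)_+^2$$

has the same properties, and $W-W_0$ is bounded. Where $W>W_0$ we have $\Delta W=\bar\kappa\ge\Delta W_0$, and the same holds with the roles reversed. Thus $|W-W_0|$ is a bounded subharmonic function which vanishes on a half-space. The Phragmén–Lindelöf principle gives $W=W_0$.

Evaluating at $X=k\mathbf n(\bar x)$, we find

$$t_j^{-2}R(v_j)(x_j)\to\frac{\bar\phi^2}{2\bar\kappa}.$$

The points $x_j$ were arbitrary. Hence $t_j^{-2}R(v_j)-\mathcal H(\phi^2/(2\kappa))$ tends to zero uniformly on $\{\varrho=kt_j\}$, and by the maximum principle also on $\{\varrho\ge kt_j\}$. On the rest of $\Omega$ it is bounded and supported in a strip of width $O(t_j)$. It therefore tends to zero in $L^1(\Omega)$. Formula (A.4) now gives (A.6).

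(iii) *Perturbations in $L^2(\Omega)$.* By linearity we may assume $0\le g\le1$. Put $m(v)=(g,R(v))$. Applying (A.3) at $v$ and at $v'$ gives

$$|m(v)-m(v')|\le\max\big(\|(G_v-G)g\|_{L^\infty},\|(G_{v'}-G)g\|_{L^\infty}\big)\,\|v-v'\|_{L^1}.\tag{A.7}$$

Fix $k\ge1$, and let $t=\|v\|>0$ be small. Define

$$v_j=v\,\mathbf 1_{\{|v|\le2^jkt\}},\qquad j=0,\dots,j_*,$$

where $j_*$ is the largest index with $2^{j_*}kt\le c_0/2$. Then

$$\|v_j\|_{L^4}\le(2^jk)^{1/2}t,\qquad\|v_{j+1}-v_j\|_{L^1}\le\frac{t}{2^jk},\qquad\|v-v_{j_*}\|_{L^1}\le\frac{4t^2}{c_0}.$$

Apply (A.7) to consecutive truncations, using the second estimate of Lemma A.2. For the last step, from $v_{j_*}$ to $v$, use the first estimate. This gives

$$|m(v)-m(v_0)|\le Ct^2\sum_{j\ge0}(2^jk)^{-1/2}+Ct^{5/2}\le Ck^{-1/2}t^2+Ct^{5/2}.$$

By (A.5), $|(B_gv,v)-(B_gv_0,v_0)|\le Ck^{-1/4}t^2$. Finally, (A.6) applies to $v_0$, because $\|v_0\|_{L^\infty}\le kt$. Altogether,

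$$\limsup_{\|v\|\to0}\ \|v\|^{-2}\,\big|m(v)-\tfrac12(B_gv,v)\big|\le Ck^{-1/4}.$$

Letting $k\to\infty$ proves (3.2). $\square$
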